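# BENIGN POLICY CLASSES IN DISCOUNTED LQR

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper asks which features can be added to linear policies without creating spurious local minima in the Linear-Quadratic Regulator (LQR). The question comes from two scalar examples of Agazzi and Chen [1]. The two-slope policies $u=K_1\max(x,0)+K_2\min(x,0)$ appear to behave as well as linear ones, while one purpose-built feature gives a counterexample. We show that the counterexample is the rule. In dimension at least two, *every* finite set of neural-network features that is not affine creates a spurious local minimum in some LQR. In dimension one, under a mild normalization, the two-slope policies are the only exception.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\varrho(\cdot)$ for the spectral radius, $\delta_z$ for a point mass, and $\xi^\pm=\max(\pm\xi,0)$. A map $f$ is *homogeneous* if $f(\lambda x)=\lambda f(x)$ for all $\lambda\ge0$.

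### 1.1. Preliminaries and Background.

#### 1.1.1. *The Linear-Quadratic Regulator.*

The discount factor $\gamma\in(0,1)$ is arbitrary and fixed. A *system* is a tuple $(A,B,Q,R)$ with $(A,B)$ controllable and $Q,R\succ0$. A *policy* is a continuous map $\pi:\mathbb R^n\to\mathbb R^m$. With $u_t=\pi(x_t)$ and $x_{t+1}=Ax_t+Bu_t$, its value and cost, possibly infinite, are

$$V_\pi(x_0)=\sum_{t\ge0}\gamma^t\,(x_t^\intercal Qx_t+u_t^\intercal Ru_t),\qquad C(\pi)=\mathbb E_{x_0\sim\mathcal D}\,V_\pi(x_0).$$

We use the following standard facts. The discounted Riccati equation

$$P=Q+\gamma A^\intercal PA-\gamma^2A^\intercal PBH^{-1}B^\intercal PA,\qquad H=R+\gamma B^\intercal PB,$$

has a unique positive definite solution, which is continuous in the system. The gain $K^*=-\gamma H^{-1}B^\intercal PA$ generates the unique cheapest trajectory from every state. The matrix $F=A+BK^*$ satisfies $\sqrt\gamma\,\varrho(F)<1$.

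#### 1.1.2. *Policy Classes.*

**Definition 1.** A *policy class* $\mathcal F$ is a finite-dimensional vector space of policies that contains all linear maps.

1. A distribution $\mathcal D$ is *admissible* if $0<\mathbb E\|\pi(x_0)\|^2<\infty$ for all nonzero $\pi\in\mathcal F$.
2. A local minimizer $\pi$ of $C$ is *spurious* if $C(K^*)<C(\pi)<\infty$.
3. The class is *benign* if it has no spurious local minimizer for any system and any admissible $\mathcal D$.

For linear policies, admissibility is the usual assumption $\mathbb E[x_0x_0^\intercal]\succ0$. Every policy class is linear in its parameters and contains $K^*$, so fitting $K^*$ by least squares would be a convex problem.

**Definition 2.** A map is *regular* if it is Lipschitz and differs from a homogeneous map by a bounded one. We give regular maps the norm $\|f\|_*=\sup_x\|f(x)\|/(1+\|x\|)$. A class is regular if its members are.

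Linear combinations and compositions preserve regularity. Thus feed-forward networks of any depth with ReLU, softplus, ELU, GELU, sigmoid or tanh activations are regular. So are Fourier features and Gaussian radial basis functions.

#### 1.1.3. *Wells and Traps.*

**Definition 3.** A nonempty bounded open set $\mathcal W$ in a finite-dimensional space is a *well* of a function $G$ if $G$ is finite and continuous on $\overline{\mathcal W}$ and $\min_{\overline{\mathcal W}}G<\min_{\partial\mathcal W}G$. A *trap* is a well of $C$ whose closure does not contain $K^*$.

Every well contains a local minimizer. Moreover, take $c$ strictly between the two minima. A continuous path that starts in the open set $\mathcal W\cap\{G<c\}$ and never increases $G$ cannot leave $\mathcal W$. Neither can a descent sequence with sufficiently short steps. A trap therefore defeats all such methods, whether or not the cost is differentiable.

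### 1.2. Related Works.

Fazel et al. [4] proved that policy gradient converges globally over linear policies. Bhandari and Russo [2] explained this through closure under policy improvement, and Section 2 adapts their argument. For the scalar two-slope class of [1], Rodriguez-Gil and Uribe [9] proved gradient dominance on a set of stable controllers. They deduced convergence, for suitable initializations, of bias-free residual ReLU networks. Han, Razaviyayn and Xu [5] treat smooth features with small Lipschitz constants near the optimum.

The closest negative results are the example in [1, Section 4.3] and its Lipschitz successor by Chen and Agazzi [3]. The latter uses one scalar feature, made of $|x|$ and three tuned spikes, and an initial distribution with two atoms. We borrow two ideas from these examples: a trajectory can be cheap because it lands on a special point, and heavily weighted initial states can hold the parameters in place. Our difficulty is that the features are given to us, and there may be arbitrarily many of them.

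Spurious minima are also known for linear policies on nonlinear plants [7], and chaotic closed loops can make the cost nowhere near smooth [10]. In supervised learning, slightly nonlinear activations create bad minima [11], but there the model is nonlinear in its parameters. We know of no earlier classification of benign policy classes for the LQR.

### 1.3. Contributions.

- (*Classification*) For $n\ge2$, a regular class is benign if and only if all its policies are affine (Theorem 3). Every other regular class has a trap for an open set of systems and an initial distribution with a smooth positive density (Theorem 2). The trap survives small Gaussian exploration.
- (*The Scalar Exception*) For $n=m=1$ and arbitrary continuous features, each constant or vanishing at the origin, exactly three classes are benign: the linear, affine and two-slope policies (Theorem 4).
- (*Trained Networks*) Residual one-hidden-layer ReLU networks of every width $N\ge3$, with all weights trained, have spurious local minima in some LQR whenever $n\ge2$ or biases are present (Theorem 5). These are the first two cases beyond the setting of [9].

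Section 2 treats the benign classes, and Section 3 constructs traps for the others. Section 4 gives the extensions, and Section 5 states what remains open.

## 2. The Benign Classes

Suppose that all policies in $\mathcal F$ are affine, or that $n=1$ and all are homogeneous. Since $\mathcal F$ contains the linear maps,

$$\mathcal F=\{x\mapsto Kx+w\chi(x):K\in\mathbb R^{m\times n},\ w\in W\}\tag{2.1}$$

for a subspace $W\subset\mathbb R^m$. Here $\chi=1$ in the first case and $\chi=|x|$ in the second. Fix a system and an admissible $\mathcal D$.

**Lemma 1.** (*Convex Values*) *If $\pi=Kx+w\chi\in\mathcal F$ has finite cost, then $V_\pi$ is finite and convex. It is a quadratic form if $w=0$, a quadratic polynomial if $\chi=1$, and of the form $p_+(x^+)^2+p_-(x^-)^2$ if $\chi=|x|$.*

*Proof of Lemma 1.* The cost of a trajectory is a squared Hilbert norm. If $w=0$, the trajectory is linear in $x_0$. The states of finite value then form a linear subspace of probability one, which is $\mathbb R^n$ by admissibility.

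If $w\ne0$ and $\chi=1$, the trajectory is affine in $x_0$, and these states form an affine subspace of probability one. It is again $\mathbb R^n$, because $w\ell\in\mathcal F$ for every affine function $\ell$.

If $w\neq0$ and $\chi=|x|$, then $V_\pi(\lambda x)=\lambda^2V_\pi(x)$ for $\lambda>0$. Both half-lines have positive probability because $wx^\pm\in\mathcal F$. Hence $0\le p_\pm<\infty$. □

**Theorem 1.** *The classes (2.1) are benign. More precisely, if $\pi\ne K^*$ has finite cost, there are $v\in\mathcal F$ and $c>0$ such that $C(\pi+sv)\le C(\pi)-cs$ for all $s\in[0,1]$.*

*Proof of Theorem 1.* Write $\pi=Kx+w\chi$. Put $Y=W$ if $w\ne0$, and $Y=\mathbb R^m$ if $w=0$. The function

$$\mathcal Q(x,u)=x^\intercal Qx+u^\intercal Ru+\gamma V_\pi(Ax+Bu)$$

is strongly convex in $u$. Let $v(x)$ minimize $\mathcal Q(x,\pi(x)+v)$ over $v\in Y$. By Lemma 1, $v$ is linear if $w=0$. Otherwise it takes values in $W$, and is affine if $\chi=1$ and homogeneous if $\chi=|x|$. In all cases $v\in\mathcal F$.

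Let $\Delta(x)=V_\pi(x)-\mathcal Q(x,\pi(x)+v(x))\ge0$. Convexity gives

$$\mathcal Q(x,\pi(x)+sv(x))\le V_\pi(x)-s\Delta(x).$$

Iterating along a trajectory of $\pi+sv$ and dropping nonnegative terms, we get $V_{\pi+sv}\le V_\pi-s\Delta$. Since $\Delta(x)>0$ wherever $v(x)\ne0$, admissibility gives $c=\mathbb E\Delta(x_0)>0$ unless $v\equiv0$.

Suppose $v\equiv0$. Let $\mathcal T$ be the vector space of finite-cost trajectories with $u_t-Kx_t\in Y$ for all $t$. Along each of them, $V_\pi(x_t)\le\mathcal Q(x_t,u_t)$ and $\gamma^tV_\pi(x_t)\to0$. Thus $\pi$ generates the element of least norm in $\mathcal T$ with a given $x_0$. This element is characterized by orthogonality to the elements of $\mathcal T$ that start at $0$, so it is linear in $x_0$. Hence $w=0$, so $Y=\mathbb R^m$ and $\pi=K^*$, a contradiction. □

## 3. Traps in the Remaining Classes

We first reduce the problem to the scalar recursion $\xi_{t+1}=\xi_t+g(\xi_t)$, in which a step costs its squared length and resting at a zero of $g$ is free. Heavy initial mass on the zeros of a suitable function $f$ confines the search to multiples of $f$. Among these, a gain that jumps exactly onto a zero is cheaper than a smaller gain that falls short.

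### 3.1. Reduction to a Line.

**Lemma 2.** (*Normal Form*)

*(a) For every system and every policy $e$, we have $C(K^*+e)=C(K^*)+J(e)$, where*

$$J(e)=\mathbb E\sum_{t\ge0}\gamma^t\,e(x_t)^\intercal He(x_t),\qquad x_{t+1}=Fx_t+Be(x_t).\tag{3.1}$$

*(b) Every $(F,B,H)$ with $(F,B)$ controllable, $\sqrt\gamma\varrho(F)<1$ and $H\succ0$ comes from a system. The system can be chosen with $P$ and $K^*$ arbitrarily small.*

Part (b) is an elementary case of inverse optimal control [6].

*Proof of Lemma 2.* With $x'=Ax+Bu$, the Riccati equation gives

$$x^\intercal Qx+u^\intercal Ru+\gamma x'^\intercal Px'-x^\intercal Px=(u-K^*x)^\intercal H(u-K^*x).\tag{3.2}$$

If either series in (a) converges along a trajectory, then $\gamma^t\|x_t\|^2\to0$. This follows from $Q\succ0$ for the first series, and from the stability of $\sqrt\gamma F$ for the second. Summing (3.2) proves (a).

For (b), let $P\succ0$ solve $P-\gamma F^\intercal PF=\varepsilon I$, and set

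$$R=H-\gamma B^\intercal PB,\quad K=-\gamma R^{-1}B^\intercal PF,\quad A=F-BK,\quad Q=\varepsilon I-K^\intercal RK.$$

Both $P$ and $K$ are $O(\varepsilon)$, so $Q,R\succ0$ for small $\varepsilon$. Feedback preserves controllability. Finally, $HK=-\gamma B^\intercal PA$ and $P=Q+K^\intercal RK+\gamma F^\intercal PF$. Hence $P$ solves the Riccati equation and $K=K^*$. □

We now use (3.1) as the definition of $J$, even for uncontrollable $(F,B)$. Our traps will have large gains, so we need a criterion that keeps their costs finite.

**Definition 4.** A *gauge* is a Lipschitz homogeneous function $\Gamma$ with $\Gamma(x)\ge\|x\|$. A triple $(F,B,e)$ with $e$ regular is *safe* if, for some gauge, some $\lambda\in(1,\gamma^{-1/2})$ and some $c$,

$$\Gamma(Fx+Be(x))\le\lambda\Gamma(x)+c\qquad\text{for all }x.\tag{3.3}$$

**Lemma 3.** (*Perturbation*) *Safe triples form an open set. Fix a random vector $y_0$ with finite second moment, and evaluate $J$ along*

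$$x_0=y_0+\tau\omega,\qquad x_{t+1}=Fx_t+Be(x_t)+\sigma B\omega_t,$$

*where $\omega,\omega_0,\omega_1,\dots$ are standard normal vectors, independent of each other and of $y_0$. Then $J$ is finite and jointly continuous in $(F,B,e,H,\tau,\sigma)$ wherever $(F,B,e)$ is safe.*

*Proof of Lemma 3.* A small change of the triple changes $Fx+Be(x)$ by at most $\varepsilon(1+\|x\|)$. This increases $\lambda$ and $c$ by at most $\varepsilon\operatorname{Lip}(\Gamma)$, which proves openness.

Iterating (3.3) gives $\mathbb E\|x_t\|^2\le c'\lambda'^{2t}$ with $\gamma\lambda'^2<1$, locally uniformly in all the parameters. The series for $J$ therefore converges locally uniformly. Each term is continuous by dominated convergence, since $x_t$ is continuous in the parameters and is locally bounded by a multiple of $1+\|y_0\|+\|\omega\|+\sum_{s<t}\|\omega_s\|$. □

By compactness, a well of $J$ whose closure is safe remains such a well after a small change of $(F,B,H,\tau,\sigma)$. It also survives adding a small linear map to all its policies.

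For $g:\mathbb R\to\mathbb R$, define

$$\mathcal E(g;\xi_0)=\sum_{t\ge0}\gamma^tg(\xi_t)^2,\qquad \xi_{t+1}=\xi_t+g(\xi_t),$$

and let $\mathcal E(g;\nu)$ be its integral against a measure $\nu$. Call $g$ safe if $(1,1,g)$ is safe. For regular $g$, we extend evaluation to $[-\infty,\infty]$ by

$$g[z]=g(z)\quad(z\in\mathbb R),\qquad g[\pm\infty]=\lim_{X\to\infty}g(\pm X)/X.$$

Thus $g(\xi)-g[+\infty]\xi^+-g[-\infty]\xi^-$ is bounded.

**Lemma 4.** (*Safety at Every Gain*)

*(a) A regular function $g$ with $g[+\infty]=0\le g[-\infty]$ is safe.*

*(b) Let $b\in\mathbb R^n$ and $w\in\mathbb R^m$ be unit vectors, let $p\perp b$, and let $e$ be regular. If $g(\xi)=w^\intercal e(p+\xi b)$ is safe, then so is $(I,bw^\intercal,e)$.*

*Proof of Lemma 4.* For (a), put $k=g[-\infty]$ and $\Gamma(\xi)=\xi^++\max(1,k)\xi^-$. The map $\xi\mapsto\xi+k\xi^-$ does not increase $\Gamma$, and it differs from $\xi+g(\xi)$ by a bounded function.

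For (b), let $\Gamma_1,\lambda,c$ satisfy (3.3) for $g$. Write $x=y+\xi b$ with $y\perp b$, and set $\Gamma(x)=\Gamma_1(\xi)+M\|y\|$. The dynamics leave $y$ unchanged. With $L=\operatorname{Lip}(\Gamma_1)\operatorname{Lip}(e)$,

$$\Gamma(x+bw^\intercal e(x))\le\lambda\Gamma_1(\xi)+c+L\|y-p\|+M\|y\|.$$

This gives (3.3) once $M\ge\max(1,L/(\lambda-1))$. □

### 3.2. Building a Well.

The next lemma selects an elementary vector, in the sense of [8].

**Lemma 5.** (*Determination by Zeros*) *Let $U$ be a finite-dimensional space of real functions on a set. Suppose that some member vanishes on a finite set $Z_0$ but not at $y$. Then there are $f\in U$ with $f(y)\ne0$ and a finite set $Z\supset Z_0$ such that $\{g\in U:g|_Z=0\}=\mathbb Rf$.*

*Proof of Lemma 5.* Consider finite sets $Z\supset Z_0$ for which $U_Z=\{g:g|_Z=0\}$ contains some $f$ with $f(y)\ne0$. Choose one that minimizes $\dim U_Z$. If this dimension exceeds one, there is a nonzero $g\in U_Z$ with $g(y)=0$. Pick $z$ with $g(z)\ne0$. Then $f-f(z)g/g(z)$ vanishes on $Z\cup\{z\}$ but not at $y$, contradicting minimality. □

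**Lemma 6.** (*Barrier*) *Let $f$ be continuous, with $f(z)=0>f(y)$ for some $z<y$. Suppose that on $[y,\infty)$ the function $f$ is bounded or has a zero. Then there are $\xi_0$ with $f(\xi_0)<0$ and $0<s_1<s_2$ such that*

$$\mathcal E(s_2f;\xi_0)<\mathcal E(s_1f;\xi_0).$$

*Proof of Lemma 6.* Let $y'$ be the first zero of $f$ after $y$, or $\infty$ if there is none. For $\xi_0\in(y,y')$, put

$$s_1=\frac{\xi_0-y}{|f(\xi_0)|},\qquad s_2=\frac{\xi_0-z}{|f(\xi_0)|}.$$

Under $s_2f$, the state jumps to $z$ and stays there, at total cost $(\xi_0-z)^2$. Under $s_1f$, it jumps to $y$. Keeping the first two terms of the latter cost,

$$\frac{\mathcal E(s_1f;\xi_0)}{\mathcal E(s_2f;\xi_0)}\ge\left(\frac{\xi_0-y}{\xi_0-z}\right)^2\left(1+\gamma\frac{f(y)^2}{f(\xi_0)^2}\right).$$

Let $\xi_0\uparrow y'$. If $y'<\infty$, the right side diverges. If $y'=\infty$, the first factor tends to one, and the second is at least $1+\gamma f(y)^2/\sup_{[y,\infty)}f^2>1$. □

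Lemma 6 concerns a single ray. The following lemma blocks the remaining directions.

**Lemma 7.** (*Pinning*) *Let $g_{a,v}$ be regular functions on $\mathbb R$ that depend continuously, in $\|\cdot\|_*$, on Euclidean parameters $(a,v)$. Let $Z\subset[-\infty,\infty]$ be finite. Suppose that:*

1. *$\mathcal A$ is a well of $a\mapsto\mathcal E(g_{a,0};\nu)$, for a finitely supported measure $\nu\ge0$;*
2. *$g_{a,0}$ is safe for all $a\in\overline{\mathcal A}$;*
3. *$\sum_{z\in Z}g_{a,v}[z]^2=\|v\|^2$ in a neighborhood of $\overline{\mathcal A}\times\{0\}$.*

*Then, for every small $\beta>0$, the set $\mathcal A\times\{\|v\|<\beta\}$ has safe closure and is a well of $\mathcal E(g_{a,v};\nu')$ for some finitely supported probability measure $\nu'$.*

*Proof of Lemma 7.* Let the minimum in (1) be $h$, attained at $g_*=g_{a_*,0}$. Let the boundary minimum be $h+3\eta$. By Lemma 3, for small $\beta$ the closure is safe, and $\mathcal E(g_{a,v};\nu)\ge h+2\eta$ whenever $a\in\partial\mathcal A$ and $\|v\|\le\beta$.

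Let $\nu_X$ be the sum of $\delta_z$ over the finite points of $Z$, plus $X^{-2}\delta_{\pm X}$ for each $\pm\infty\in Z$. As $X\to\infty$,

$$\mathcal E(g_{a,v};\nu_X)\ge\int g_{a,v}^2\,d\nu_X\longrightarrow\|v\|^2.$$

The convergence is uniform on our compact parameter set, because the functionals $g\mapsto g(\pm X)/X$ are uniformly bounded for $X\ge1$.

On the other hand, $\mathcal E(g_*;\nu_X)\to0$. The finite points of $Z$ are zeros of $g_*$ and cost nothing. If $\pm\infty\in Z$, then $g_*$ is bounded on the corresponding half-line. Starting from $\pm X$, we therefore have $g_*(\xi_t)/X\to0$ for each fixed $t$. Safety gives $|g_*(\xi_t)|/X\le c'\lambda^t$, so dominated convergence applies.

Choose $M$ with $M\beta^2/2\ge h+2\eta$, and then take $X$ large. For the measure $\nu+M\nu_X$, the cost is below $h+\eta$ at $g_*$ and at least $h+2\eta$ on the whole boundary. Normalizing this measure gives $\nu'$. □

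### 3.3. The Classification.

**Theorem 2.** *Let $\mathcal F$ be a regular class. Suppose that there are unit vectors $b,w$ and a vector $p\perp b$ such that*

$$U=\{\xi\mapsto w^\intercal e(p+\xi b):e\in\mathcal F\}$$

*contains either*

*(i) a nonzero bounded function that has a real zero, or*

*(ii) the constants and a non-affine function.*

*Then, for every $M>0$, there are a system and a finite Gaussian mixture $\mathcal D$ for which $\mathcal F$ has a trap on which $C>M\,C(K^*)$. The same set is a trap for all nearby systems.*

*Proof of Theorem 2.* The space $U$ contains the function $\xi$, which comes from $e(x)=wb^\intercal x$.

*Step 1: choice of a ray.* We find $f\in U$, real numbers $z<y$, and a finite set $Z\subset[-\infty,\infty]$ such that

$$f(z)=0>f(y),\qquad f[+\infty]=0\le f[-\infty],\qquad\{g\in U:g[\cdot]=0\text{ on }Z\}=\mathbb Rf.\tag{3.4}$$

In case (i), the given function vanishes at some $z$ but not at some $y$. Replacing $b$ by $-b$ if necessary, we have $z<y$. Apply Lemma 5 on $[-\infty,\infty]$ with $Z_0=\{z,+\infty,-\infty\}$, and choose the sign of $f$ so that $f(y)<0$.

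Suppose that (ii) holds and (i) fails. Then every bounded $g\in U$ is constant, since otherwise $g-g(0)$ would satisfy (i). Take a non-affine $f\in U$, and subtract a multiple of $\xi$ to get $f[+\infty]=0$. The result is not constant, so it is unbounded, and we can scale it to have $f[-\infty]=1$. Subtract a constant to get $f(0)<0$. Since $f\to+\infty$ at $-\infty$, it has a zero $z<0$.

Take $y=0$ and $Z=\{z,+\infty\}$. If $g\in U$ vanishes on $Z$, then $g-g[-\infty]f$ is bounded and vanishes at $z$, so it is zero. This proves (3.4).

*Step 2: a well in $U$.* By Lemma 4(a), $sf$ is safe for every $s\ge0$. Take $\xi_0,s_1,s_2$ from Lemma 6. Since $\mathcal E(sf;\xi_0)\ge s^2f(\xi_0)^2$, the interval $(s_1,s_3)$ is a well of $s\mapsto\mathcal E(sf;\xi_0)$ for large $s_3$.

On a complement of $\mathbb Rf$ in $U$, the expression $(\sum_{\zeta\in Z}v[\zeta]^2)^{1/2}$ is a Euclidean norm, by (3.4). Apply Lemma 7 to $g_{s,v}=sf+v$. We obtain a finitely supported probability measure $\nu$ and a well $\mathcal W\subset U$ of $G=\mathcal E(\cdot\,;\nu)$. Its closure is safe and does not contain $0$.

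*Step 3: a well in $\mathcal F$.* Let $r:\mathcal F\to U$ be the restriction map, and let $\tilde\nu$ be the copy of $\nu$ on the line $p+\mathbb Rb$. Define $J_\varepsilon$ by (3.1) with

$$F=I,\qquad B=bw^\intercal,\qquad H=ww^\intercal+\varepsilon I,\qquad\mathcal D=(1-\varepsilon)\tilde\nu+\varepsilon\,\mathcal N(0,I).$$

The line is invariant, and on it the dynamics are $\xi\mapsto\xi+(re)(\xi)$. The formula $|e|^2=\mathbb E\|e(\omega)\|^2$ defines a norm on $\mathcal F$, and

$$J_\varepsilon(e)\ge(1-\varepsilon)G(re)+\varepsilon^2|e|^2.$$

By Lemma 4(b), $(F,B,e)$ is safe whenever $re\in\overline{\mathcal W}$.

Choose $e_*$ such that $re_*\in\mathcal W$ attains $h=\min_{\overline{\mathcal W}}G$. Then $J_\varepsilon(e_*)\le h+c\varepsilon$, with $c$ independent of $\varepsilon\in(0,1)$. Fix $\varepsilon$ with $h+c\varepsilon<(1-\varepsilon)\min_{\partial\mathcal W}G$. Then fix $L>|e_*|$ with $\varepsilon^2L^2>h+c\varepsilon$. The set

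$$\mathcal U=\{e\in\mathcal F:re\in\mathcal W,\ |e|<L\}$$

is a well of $J_\varepsilon$ with safe closure, and $0\notin\overline{\mathcal U}$.

*Step 4: a controllable system.* Controllable pairs are dense. By Lemma 3, we can move $(F,B)$ to a controllable pair with $\sqrt\gamma\varrho(F)<1$, and convolve $\mathcal D$ with a narrow Gaussian, while keeping $\mathcal U$ a well with safe closure. Lemma 2 then gives a system for which $K^*+\mathcal U$ is a trap.

The number $\min_{\overline{\mathcal U}}J$ is positive and does not depend on the choice made in Lemma 2(b). That choice can make $C(K^*)$ arbitrarily small, which gives the factor $M$. The last claim follows from Lemma 3 and the continuity of $(F,H,K^*)$ in the system. □

**Theorem 3.** *For $n\ge2$ and any $m$, a regular class is benign if and only if all its policies are affine.*

*Proof of Theorem 3.* One direction is Theorem 1. For the other, choose $e\in\mathcal F$ and a unit vector $w$ such that $w^\intercal e$ is not affine. Then $w^\intercal e$ is non-affine on some line. Since $n\ge2$ and $e$ is continuous, we may shift this line to $p+\mathbb Rb$ with $0\ne p\perp b$.

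The linear policy $wp^\intercal x/\|p\|^2$ restricts to the constant $1$, so Theorem 2(ii) applies. The Gaussian mixture is admissible, and a minimizer in the trap is spurious. □

**Remark 3.1.** *The proof explains the role of the dimension. On a line that misses the origin, linear policies supply a constant feature. The two-slope class $\operatorname{span}\{\xi,|\xi|\}$ is benign, but $\operatorname{span}\{1,\xi,|\xi|\}$ is not.*

**Remark 3.2.** *Open-loop instability plays no part. In Step 4 we may choose $\varrho(F)<1$, and then $\varrho(A)<1$ once $K^*$ is small.*

**Example 3.1.** Consider the coordinatewise two-slope policies $u=K_1x^++K_2x^-$ with $n=2$ and $m=1$. On the line $\{(\xi,1)\}$, take $f=\xi^--1$, $Z=\{-1,+\infty\}$ and $\xi_0=3$. Gain $4$ gives the trajectory $3,-1,-1,\dots$, of cost $16$. Gain $3$ gives the cycle $3,0,-3,3,\dots$, of cost $(9+9\gamma+36\gamma^2)/(1-\gamma^3)$. At $\gamma=1/2$, this barrier is $180/7>16$.

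## 4. Generalizations

### 4.1. Gaussian Policies.

Let $u_t=\pi(x_t)+\sigma\omega_t$ with fixed $\sigma>0$. For safe triples, (3.2) gives

$$C_\sigma(K^*+e)=C(K^*)+\frac{\sigma^2\operatorname{Tr}H}{1-\gamma}+J(e),$$

where $J$ is evaluated with noise, as in Lemma 3. Entropy regularization only adds another constant. Hence the traps of Theorem 2 persist for all small $\sigma$.

In [1, Appendix A], Agazzi and Chen seek a global convergence proof for scalar Gaussian policies with mean $\vartheta x+\vartheta'\Lambda(x)$, assuming that $\mathcal D$ has full support. Theorem 2(i) shows that full support is not enough for any nonzero bounded Lipschitz $\Lambda$ that has a zero, for instance $\tanh$ or $\sin$.

### 4.2. The Undiscounted Problem.

Let $n\ge2$, and let $\mathcal F$ consist of homogeneous Lipschitz policies, not all linear. The substitution $\tilde x_t=\gamma^{t/2}x_t$ identifies $C$ with the undiscounted cost of $(\sqrt\gamma A,\sqrt\gamma B,Q,R)$. So $\mathcal F$ also has a trap in an undiscounted LQR. Homogeneity lets us take $c=0$ in (3.3). Since $\sqrt\gamma\lambda<1$, every policy in this trap is globally exponentially stabilizing.

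### 4.3. Arbitrary Features in 1D.

For scalar systems, no regularity or growth assumption is needed.

**Theorem 4.** *Let $n=m=1$, and let $\mathcal F$ be a policy class spanned by functions that are constant or vanish at $0$. Then $\mathcal F$ is benign if and only if it is one of*

$$\operatorname{span}\{x\},\qquad\operatorname{span}\{x,1\},\qquad\operatorname{span}\{x,|x|\}.$$

*Proof of Theorem 4.* These three classes are benign by Theorem 1. Any other class contains a function that vanishes at two points but not at some $y$ between them. If $1\in\mathcal F$, subtract a suitable chord from a non-affine member. If $1\notin\mathcal F$, all members vanish at $0$ and some member $g$ is not homogeneous. Then $g(y)/y\ne g(z)/z$ for some $z\ne0$ and some $y$ strictly between $0$ and $z$, and we take $g(x)-g(z)x/z$.

Apply Lemma 5 with these two zeros as $Z_0$, and choose the sign so that $f(y)<0$. Lemma 6 gives $\xi_0,s_1,s_2$. Define

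$$G_M(g)=\mathcal E(g;\xi_0)+M\sum_{z\in Z}\mathcal E(g;z),\qquad h=G_M(s_2f)=\mathcal E(s_2f;\xi_0)<\infty.$$

The values on $Z\cup\{\xi_0\}$ determine $g\in\mathcal F$. Thus the corresponding normalized distribution is admissible, and $G_M$ is coercive. It is also lower semicontinuous, being a series of nonnegative continuous functions.

We claim that, for large $M$, we have $G_M>h$ on the hyperplane $\{g(\xi_0)=s_1f(\xi_0)\}$. Otherwise there are $M\to\infty$ and $g_M$ on this hyperplane with $G_M(g_M)\le h$. Then $g_M\to0$ on $Z$, so $g_M\to s_1f$. Lower semicontinuity gives $\mathcal E(s_1f;\xi_0)\le h$, contradicting Lemma 6.

The half-space $\{g(\xi_0)\le s_1f(\xi_0)\}$ contains $s_2f$ but not $0$. The minimum of $G_M$ over it is therefore finite, positive, and attained in its interior. Lemma 2 with $F=B=H=1$ turns the minimizer into a spurious local minimizer of $C$. □

### 4.4. Networks with a Trained Hidden Layer.

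Let $m=1$, and consider

$$\pi(x)=\ell_0(x)+\sum_{j=1}^N\alpha_j\,\ell_j(x)^+,$$

where all the coefficients $\alpha_j$ and functions $\ell_j$ are trained. The $\ell_j$ are affine in a network with biases, and linear in a network without them.

**Theorem 5.** *Let $N\ge3$, and suppose that the network has biases or that $n\ge2$. Then, for some system and some finite Gaussian mixture, the cost has a spurious local minimizer in weight space.*

*Proof of Theorem 5.* *Step 1: a zigzag.* Let $f$ be continuous and piecewise affine, with kinks at $1,\dots,N$ and $f(j)=(-1)^{N-j+1}$. Make it constant on $[N,\infty)$. On $(-\infty,1]$, make it constant if $N$ is even, and of slope $-2$ if $N$ is odd.

Let $f_0,\dots,f_N$ be its affine pieces from left to right, and let $\kappa_j$ be the sign of the change of slope at $j$. For a tuple $q=(q_0,\dots,q_N)$ of affine functions, on $\mathbb R$ or on $\mathbb R^n$, put

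$$\Phi(q)=q_0+\sum_{j=1}^N\kappa_j\big(\kappa_j(q_j-q_{j-1})\big)^+.$$

For a sloped piece $f_j$, let $z_j=j+\frac12$ be its zero, and let $\chi_j=1$. For a constant piece, let $z_j=\pm\infty$ be its end, and let $\chi_j=\pm\xi$. Given $s>0$, the formula $q_j=sa_jf_j+v_j\chi_j$ defines linear coordinates $(a,v)$ on tuples on $\mathbb R$. Set $g_{a,v}=\Phi(q)$.

Fix $\eta\in(0,\frac1{10}]$ with $(1-\eta)^2(N+1+\gamma)>N+1$, and let $\mathcal A=(1-\eta,1+\eta)^{N+1}$. For $a\in\overline{\mathcal A}$ and $v=0$, the difference $q_j-q_{j-1}$ has slope of sign $\kappa_j$ and vanishes within $1/9$ of $j$. So, near $\overline{\mathcal A}\times\{0\}$, the pieces of $g_{a,v}$ are $q_0,\dots,q_N$ in order, and $g_{a,v}[z_j]=v_j$.

Each $g_{a,0}$ is safe by Lemma 4(a). Between $z_{j-1}$ and $z_j$, we have $|g_{a,0}|=s\min(a_{j-1}|f_{j-1}|,a_j|f_j|)$. To the left of a finite $z_0$, we have $g_{a,0}=sa_0f$. Hence $|g_{a,0}|\ge(1-\eta)s|f|$ everywhere.

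*Step 2: one landing per piece.* Let $y_j$ be a real zero of $f$ adjacent to $z_j$ in the list $z_0,\dots,z_N$. One exists because $N\ge3$. Define $\zeta_j$ by $\zeta_j+sf_j(\zeta_j)=y_j$, and put $d_j=|\zeta_j-y_j|$. For sloped pieces, $\zeta_j\to z_j$ and $d_j\to1$ as $s\to\infty$. For constant pieces, $\zeta_j\to z_j$ and $d_j=s$.

For large $s$, the first step from $\zeta_j$ therefore uses piece $j$, and lands at $y_j'=y_j+(1-a_j)(\zeta_j-y_j)$. Thus

$$d_j^{-2}\,\mathcal E(g_{a,0};\zeta_j)\ge(1-\eta)^2\left(1+\gamma\,s^2f(y_j')^2/d_j^2\right),$$

and the left side equals $1$ when $a_j=1$.

Suppose $|a_j-1|=\eta$. For a sloped piece, $s|f(y_j')|/d_j=2\eta s\ge1$ when $s$ is large. For a constant piece, $y_j'$ is at distance $\eta s$ from $y_j$, where $|f|\ge1$, so the same lower bound holds.

With $\nu=\sum_jd_j^{-2}\delta_{\zeta_j}$, the cost is $N+1$ at the center of $\mathcal A$ and at least $(1-\eta)^2(N+1+\gamma)$ on its boundary. Lemma 7 gives a well $\mathcal W$ of $G(q)=\mathcal E(\Phi(q);\nu')$, on whose closure $\Phi(q)$ is safe and nonzero.

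*Step 3: lifting.* Let $b$ be the first coordinate vector. Let $p$ range over the other coordinate vectors, together with $0$ if there are biases. Consider tuples of affine functions on $\mathbb R^n$, or of linear functions if there are no biases. Their restrictions $r_p$ to the lines $p+\mathbb Rb$ are jointly injective. Every tuple on $\mathbb R$ occurs as a common restriction: extend $c\xi+c'$ to $cx_1+c'$ with biases, and to $cx_1+c'(x_2+\dots+x_n)$ without them.

Take $(F,B,H)=(I,b,1)$, and average the copies of $\nu'$ on these lines. Then $J(\Phi(q))$ is the average of the numbers $G(r_pq)$. Hence $\{q:r_pq\in\mathcal W\text{ for all }p\}$ is a well, and its closure is safe by Lemma 4(b). As in Step 4 of Theorem 2, we obtain a system, a Gaussian mixture, and a local minimizer $q$ of $C(K^*+\Phi(q))$ with $\Phi(q)\ne0$.

Represent this policy by $\ell_0=K^*x+q_0$, $\alpha_j=\kappa_j$ and $\ell_j=\kappa_j(q_j-q_{j-1})$. Any nearby weights $(\alpha',\ell')$ represent $K^*+\Phi(q')$, where $q_0'=\ell_0'-K^*x$ and $q_j'-q_{j-1}'=\alpha_j'\ell_j'$. Since $q'$ is near $q$, the original weights are a spurious local minimizer. □

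## 5. Discussion and Conclusion

The landscape guarantee for linear policies holds for every system and every nondegenerate initial distribution. We have shown that, in dimension at least two, no regular class beyond the affine ones has such a guarantee. A convergence theorem for richer features must therefore restrict the problem or the initialization, as in [5], or change the algorithm, as the discount homotopy of [3] does.

**Future Work.** Three questions remain open.

*A Fixed Initial Distribution.* Our mixtures depend on the class. We do not know which classes are benign when $\mathcal D$ is required to be standard normal.

*Well-Conditioned Systems.* For $n\ge2$, our systems are close to an uncontrollable one. Under a lower bound on controllability, the answer may depend on how far the features are from affine.

*The Remaining Features.* Theorem 3 does not cover non-regular features, such as higher-degree polynomials. Theorem 4 does not cover classes such as $\operatorname{span}\{x,1+|x|\}$, in which the bias is tied to another coefficient. Further scalar exceptions may exist among these.
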